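# A short convergence proof for relaxation methods in pessimistic bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Karush–Kuhn–Tucker (KKT) reformulation of a pessimistic bilevel program with a convex lower level. Benchouk, Jolaoso, Nachi and Zemkoho studied five relaxations of this problem. Their main theorem states that limits of stationary points of the relaxed problems are C- or M-stationary, depending on the scheme. We give a short, self-contained proof that handles all five schemes with one limiting argument. The schemes enter only through elementary inequalities in the plane, and a single identity, combined with lower-level convexity, rules out a degenerate limit.

**Keywords:** pessimistic bilevel optimization, relaxation methods, C-stationarity, M-stationarity

## 1 Introduction

This note concerns the pessimistic bilevel program
$$
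\min_{x\in X}\ \max_{y\in S(x)}F(x,y),\tag{P$_p$}
$$
in which
$$
X:=\{x\in\mathbb R^n\mid G(x)\le0\},\qquad S(x):=\operatorname*{arg\,min}_{y\in\mathbb R^m}\{f(x,y)\mid g(x,y)\le 0\}.
$$
The functions $F$ and $f$ are real-valued, while $G$ and $g$ have $p$ and $q$ components, respectively. We make two standing assumptions:

- $F$ and $G$ are continuously differentiable, and $f$ and $g$ are twice continuously differentiable;
- $f(x,\cdot)$ and $g_1(x,\cdot),\dots,g_q(x,\cdot)$ are convex for each $x\in X$.

With $\mathcal L(x,y,u):=\nabla_yf(x,y)+\nabla_yg(x,y)^\top u$, the KKT reformulation of (P$_p$) is
$$
\min_{x\in X}\ \max_{(y,u)\in\mathcal D(x)}F(x,y),\tag{KKT}
$$
where
$$
\mathcal D(x):=\{(y,u)\mid \mathcal L(x,y,u)=0,\ u\ge0,\ g(x,y)\le0,\ u^\top g(x,y)=0\}.
$$
We write $\mathcal S_p(x)$ for the set of maximizers of the inner problem in (KKT). Lower-level solvability and the Slater condition, which are assumed in [2] to link (KKT) with (P$_p$), are not needed in the proof below.

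Benchouk, Nachi and Zemkoho [3] applied the relaxation of Scholtes (S) [13] to (KKT). Benchouk, Jolaoso, Nachi and Zemkoho [2] added the relaxations of Lin and Fukushima (LF) [10], Kadrani, Dussault and Benchakroun (KDB) [7], Steffensen and Ulbrich (SU) [14], and Kanzow and Schwartz (KS) [8]. Their main result, [2, Theorem 4.4], identifies the limits of stationary points of the relaxed problems. The only proof we know of consists of four separate arguments in [2, Appendix B] and a fifth in [3]. For each scheme, that appendix introduces new index sets, tracks the supports of the multipliers, proves boundedness by contradiction, and then takes a second limit with a second sign analysis.

Here we prove the full theorem with one normalized limit, common to all schemes. The inequalities needed from a scheme hold at each fixed value of the relaxation parameter and pass directly to the limit, so no supports have to be followed along the sequence. Lower-level convexity then shows that the multiplier of the objective is positive, whichever of the two types of qualification condition in [2] is assumed. This also replaces a step of [2] that we could not verify; see Remark 4.1.

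Several ingredients are known. Combining and normalizing multipliers is standard for mathematical programs with complementarity constraints; see Hoheisel, Kanzow and Schwartz [6], on which [2] builds. For such programs, convergence frameworks common to several methods were developed by Ramos [12], Andreani et al. [1] and Dussault et al. [5]; see also the overview in [9, Section 3.3]. Identity (4.3) below comes from the classical computation used to prove that a KKT matrix is nonsingular; see, e.g., [11, Lemma 16.1]. Our contribution is the reduction of the theorem to that identity and Proposition 3.1. No result of these references is used in the proof.

Section 2 recalls the stationarity concepts and qualification conditions. Section 3 presents the schemes and the planar inequalities, which are checked in Appendix A. The theorem is stated and proved in Section 4.

## 2 Preliminaries

The excess of a set $A$ over a set $B$ is $e(A,B):=\sup_{z\in A}d(z,B)$. A point $\bar x\in X$ is *upper-level regular* if $\alpha=0$ is the only vector $\alpha\geq 0$ with $\nabla G(\bar x)^\top\alpha=0$ and $\alpha^\top G(\bar x)=0$.

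At a point $(x,y,u)$, where all derivatives are evaluated, consider the following system in $(\rho,\alpha,\beta,\gamma)\in\mathbb R_+\times\mathbb R^p\times\mathbb R^m\times\mathbb R^q$:
$$
\rho\nabla_xF+\nabla G^\top\alpha+\nabla_x\mathcal L^\top\beta+\nabla_xg^\top\gamma=0,\tag{2.1}
$$
$$
\rho\nabla_yF+\nabla_y\mathcal L^\top\beta+\nabla_yg^\top\gamma=0,\tag{2.2}
$$
$$
\alpha\ge0,\quad G(x)\le0,\quad\alpha^\top G(x)=0.\tag{2.3}
$$
We use the abbreviation $\mu:=\nabla_yg(x,y)\beta\in\mathbb R^q$.

If $(y,u)\in\mathcal D(x)$, then $\{1,\dots,q\}$ is partitioned into
$$
\eta:=\{i\mid u_i=0>g_i\},\qquad\theta:=\{i\mid u_i=0=g_i\},\qquad\nu:=\{i\mid u_i>0=g_i\},
$$
and we also consider the conditions
$$
\mu_\nu=0,\qquad\gamma_\eta=0,\tag{2.4}
$$
$$
\forall i\in\theta:\quad\mu_i\gamma_i\ge0,\tag{C}
$$
$$
\forall i\in\theta:\quad\mu_i\gamma_i=0\ \text{ or }\ (\mu_i<0\text{ and }\gamma_i<0).\tag{M}
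$$
Following [2, 4], a point $\bar x$ is *C-stationary* if, for some $(\bar y,\bar u)\in\mathcal S_p(\bar x)$, the system (2.1)–(2.4), (C) at $(\bar x,\bar y,\bar u)$ has a solution with $\rho=1$. *M-stationarity* is defined with (M) in place of (C).

Let $\Lambda_y^{ec}$ be the set of pairs $(\beta,\gamma)$ that satisfy (2.2) with $\rho=0$, (2.4) and (C). Let $\Lambda^{ec}$ be its subset on which $\nabla_x\mathcal L^\top\beta+\nabla_xg^\top\gamma=0$. The *C-qualification conditions* of [2] are
$$
(A_1^c):\ \ \Lambda^{ec}=\{0\},\qquad\qquad(A_2^c):\ \ \Lambda_y^{ec}\subset\Lambda^{ec}.
$$
Using (M) in place of (C) gives the sets $\Lambda^{em}_y$, $\Lambda^{em}$ and the *M-qualification conditions* $(A_1^m)$, $(A_2^m)$. Since $\Lambda_y^{em}\subset\Lambda_y^{ec}$, either pair of conditions implies
$$
\Lambda_y^{em}=\{0\}.\tag{2.5}
$$

## 3 Relaxation schemes and their multipliers

For $t>0$ and $\mathcal R\in\{\mathrm{S,LF,KDB,SU,KS}\}$, the relaxed problem is
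$$
\min_{x\in X}\ \max_{(y,u)\in\mathcal D^t_{\mathcal R}(x)}F(x,y),\tag{KKT$^t_{\mathcal R}$}
$$
where
$$
\mathcal D_{\mathcal R}^t(x):=\{(y,u)\mid\mathcal L(x,y,u)=0,\ \ \phi^t_{\mathcal R}(u_i,-g_i(x,y))\le0,\ i=1,\dots,q\}.
$$
Its set of inner maximizers is denoted by $\mathcal S^t_{\mathcal R}(x)$. The continuously differentiable maps $\phi^t_{\mathcal R}$ are given by
$$
\phi^t_{\mathcal R}(a,b):=
\begin{cases}
\big(-b,\ -a,\ ab-t\big)&\text{if }\mathcal R=\mathrm S,\\[2pt]
\big(ab-t^2,\ t^2-(a+t)(b+t)\big)&\text{if }\mathcal R=\mathrm{LF},\\[2pt]
\big(-b-t,\ -a-t,\ (a-t)(b-t)\big)&\text{if }\mathcal R=\mathrm{KDB},\\[2pt]
\big(-b,\ -a,\ a+b-t\vartheta\big(\tfrac{a-b}{t}\big)\big)&\text{if }\mathcal R=\mathrm{SU},\\[2pt]
\big(-b,\ -a,\ \varphi(a-t,b-t)\big)&\text{if }\mathcal R=\mathrm{KS}.
\end{cases}
$$
Here $\varphi(v,w):=vw$ if $v+w\ge0$, and $\varphi(v,w):=-\frac12(v^2+w^2)$ otherwise. The regularization function $\vartheta$ of [14] is smooth and convex on $[-1,1]$, with $\vartheta(\pm1)=1$ and $\vartheta'(\pm1)=\pm1$. We extend it by $|s|$ outside this interval and use only that
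$$
\vartheta\in C^1(\mathbb R),\qquad|\vartheta'|\le1,\qquad\vartheta(s)=|s|\ \text{ for }|s|\ge1.\tag{3.1}
$$

For a point $(a,b)$ with $\phi^t_{\mathcal R}(a,b)\le0$, the gradients of the active constraints generate the cone
$$
N^t_{\mathcal R}(a,b):=\{\nabla\phi^t_{\mathcal R}(a,b)^\top\lambda\mid\lambda\ge0,\ \lambda^\top\phi^t_{\mathcal R}(a,b)=0\}\subset\mathbb R^2.
$$
The next statement, proved in Appendix A, contains everything we need about the schemes.

**Proposition 3.1.** *Let $t>0$, $\phi^t_{\mathcal R}(a,b)\le0$ and $(\mu,\gamma)\in N^t_{\mathcal R}(a,b)$. Then:*

(a) *$a|\mu|\le(|b|+t)|\gamma|$ if $a>t$, and $b|\gamma|\le(|a|+t)|\mu|$ if $b>t$;*

(b) *$\mu\gamma\ge0$;*

(c) *if $\mathcal R\in\{\mathrm{KDB,KS}\}$, then $\mu\gamma=0$ or $\mu,\gamma\le0$.*

## 4 Convergence analysis

A point $x$ is *stationary* for (KKT$^t_{\mathcal R}$) if there are $(y,u)\in\mathcal S^t_{\mathcal R}(x)$ and multipliers $\alpha,\beta,\lambda_1,\dots,\lambda_q$ with the following properties. Condition (2.3) holds; $\lambda_i\ge0$ and $\lambda_i^\top\phi^t_{\mathcal R}(u_i,-g_i(x,y))=0$ for all $i$; and the gradient with respect to $(x,y,u)$ of
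$$
F(x,y)+\alpha^\top G(x)+\beta^\top\mathcal L(x,y,u)-\sum_{i=1}^q\lambda_i^\top\phi^t_{\mathcal R}(u_i,-g_i(x,y))
$$
vanishes. Up to the sign of the free multiplier $\beta$, this is the definition in [2]. (The $u$-equation is misprinted in [2, (4.4)]; the form used here is the one written out in [2, Appendix B].)

Let $\gamma_i$ be the second component of $\nabla\phi^t_{\mathcal R}(u_i,-g_i(x,y))^\top\lambda_i$. The $u_i$-equation says that the first component is $\mu_i=\nabla_yg_i(x,y)\beta$. By the chain rule, stationarity therefore amounts to (2.1)–(2.3) with $\rho=1$, together with
$$
(\mu_i,\gamma_i)\in N^t_{\mathcal R}(u_i,-g_i(x,y)),\qquad i=1,\dots,q.\tag{4.1}
$$

The following theorem contains [2, Theorem 4.4], which assumes the M-qualification conditions for S, LF and SU, and the C-qualification conditions for KDB and KS.

**Theorem 4.1.** *Let $\mathcal R\in\{\mathrm{S,LF,KDB,SU,KS}\}$ and $t_k\downarrow0$. Let $x^k$ be stationary for* (KKT$^{t_k}_{\mathcal R}$)*, with $x^k\to\bar x$. Suppose that $\bar x$ is upper-level regular, that $\mathcal S_p(\bar x)$ is nonempty and compact, and that*
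$$
e\big(\mathcal S^{t_k}_{\mathcal R}(x^k),\,\mathcal S_p(\bar x)\big)\to0.\tag{4.2}
$$
*Suppose also that, at each $(\bar x,y,u)$ with $(y,u)\in\mathcal S_p(\bar x)$, the pair $(A_1^m)$, $(A_2^m)$ or the pair $(A_1^c)$, $(A_2^c)$ holds. Then $\bar x$ is C-stationary. If $\mathcal R\in\{\mathrm{KDB,KS}\}$, then $\bar x$ is M-stationary.*

*Proof.* **Passing to the limit.** Conditions (2.1)–(2.3) and (4.1) are positively homogeneous in $(\rho,\alpha,\beta,\gamma)$. Hence there are points $(y^k,u^k)\in\mathcal S^{t_k}_{\mathcal R}(x^k)$ and unit vectors $(\rho_k,\alpha^k,\beta^k,\gamma^k)$, with $\rho_k>0$, that satisfy them at $(x^k,y^k,u^k)$ for $t=t_k$. By (4.2) and compactness, along a subsequence,
$$
(y^k,u^k)\to(\bar y,\bar u)\in\mathcal S_p(\bar x),\qquad(\rho_k,\alpha^k,\beta^k,\gamma^k)\to(\rho,\alpha,\beta,\gamma)\neq0.
$$
By continuity, $\mu^k:=\nabla_yg(x^k,y^k)\beta^k$ converges to $\mu:=\nabla_yg(\bar x,\bar y)\beta$, and the limit satisfies (2.1)–(2.3) at $(\bar x,\bar y,\bar u)$.

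If $i\in\nu$, then $u_i^k\to\bar u_i>0$ and $g_i(x^k,y^k)\to0$. For large $k$, Proposition 3.1(a) gives
$$
u_i^k|\mu_i^k|\le\big(|g_i(x^k,y^k)|+t_k\big)|\gamma_i^k|\to0,
$$
so $\mu_i=0$. In the same way, the other half of (a) gives $\gamma_i=0$ for $i\in\eta$. This proves (2.4). Parts (b) and (c) of the proposition describe closed subsets of $\mathbb R^2$ that do not depend on $k$. Thus the limit satisfies (C), and also (M) if $\mathcal R\in\{\mathrm{KDB,KS}\}$.

**Positivity of $\rho$.** Suppose that $\rho=0$. Taking the scalar product of (2.2) with $\beta$ and using (2.4), we obtain
$$
\beta^\top\Big(\nabla^2_{yy}f(\bar x,\bar y)+\sum_{i=1}^q\bar u_i\nabla^2_{yy}g_i(\bar x,\bar y)\Big)\beta+\sum_{i\in\theta}\mu_i\gamma_i=0.\tag{4.3}
$$
The first term is nonnegative by lower-level convexity, because $\bar x\in X$ and $\bar u\ge0$. Each product $\mu_i\gamma_i$ is nonnegative by (C). All these products therefore vanish, and so $(\beta,\gamma)\in\Lambda_y^{em}$. By (2.5), $\beta=0$ and $\gamma=0$. Now (2.1) reads $\nabla G(\bar x)^\top\alpha=0$, and (2.3) with upper-level regularity gives $\alpha=0$. This contradicts $(\rho,\alpha,\beta,\gamma)\ne0$.

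Hence $\rho>0$, and $(\alpha,\beta,\gamma)/\rho$ are the required multipliers. ∎

**Remark 4.1.** For S, LF and SU, condition (M) does not follow from the relaxed constraints alone. For example, $(1,1)$ belongs to both $N^t_{\mathrm S}(\sqrt t,\sqrt t)$ and $N^t_{\mathrm{LF}}(t,t)$ for every $t>0$. It is (4.3) that makes the M-qualification conditions applicable. The corresponding step in [2, Appendix B] does not invoke convexity, and we could not verify it. For LF, it uses the boundedness of normalized multipliers with index in $\theta$, although these are not part of the normalizing vector. For SU, its description of the active set omits the curved part of the boundary. The proof above needs neither assertion.

## Appendix A. Proof of Proposition 3.1

Write $(\mu,\gamma)=\nabla\phi^t_{\mathcal R}(a,b)^\top\lambda$, where the components $\lambda_j$ are nonnegative and vanish for inactive constraints. Exchanging $a$ and $b$ only permutes the constraints, except that for SU it also replaces $\vartheta(s)$ by $\vartheta(-s)$, which again satisfies (3.1). It is therefore enough to prove the first half of (a) and the implication
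$$
\mu>0\ \Longrightarrow\ \gamma\ge0,\quad\text{with }\gamma=0\text{ if }\mathcal R\in\{\mathrm{KDB,KS}\}.
$$
Indeed, this implication and its mirror image give (b) and (c).

**Case $\mathcal R=\mathrm S$.** Here $\mu=\lambda_3b-\lambda_2$ and $\gamma=\lambda_3a-\lambda_1$, with $\lambda_1b=\lambda_2a=0$. Thus $a\mu=b\gamma$, which gives (a). If $\mu>0$, then $b>0$ and $\gamma=a\mu/b\ge0$.

**Case $\mathcal R=\mathrm{LF}$.** If both constraints were active, we would have $ab=t^2$ and $a+b=-t$, hence $(a-b)^2=-3t^2$, which is impossible. So either $(\mu,\gamma)=0$, or
$$
(\mu,\gamma)=c\,(b+s,\,a+s)\quad\text{with}\quad c\in\mathbb R,\quad s\in\{0,t\},\quad(a+s)(b+s)=t^2.
$$
In the latter case $\mu\gamma=c^2t^2\ge0$. For $a>t$ we also have $a|\mu|\le(a+s)|\mu|=|b+s||\gamma|$, which gives (a).

**Case $\mathcal R\in\{\mathrm{KDB,KS}\}$.** The third KS constraint is inactive when $a+b<2t$. Elsewhere it has the same value and gradient as $(a-t)(b-t)$. For both schemes, then,
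$$
\mu=\lambda_3(b-t)-\lambda_2,\qquad\lambda_3(a-t)(b-t)=0.
$$
If $a>t$, both terms of $\mu$ vanish, which gives (a). By symmetry, $b>t$ implies $\gamma=0$. Since $\mu>0$ forces $b>t$, the implication follows.

**Case $\mathcal R=\mathrm{SU}$.** With $s:=(a-b)/t$, we have
$$
\mu=\lambda_3(1-\vartheta'(s))-\lambda_2,\qquad\gamma=\lambda_3(1+\vartheta'(s))-\lambda_1.
$$
If $\lambda_3(1-\vartheta'(s))=0$, then $\mu=-\lambda_2$ is nonpositive and vanishes for $a>t$, so both claims hold. Otherwise $a+b=t\vartheta(s)$ and $\vartheta'(s)<1$. Then (3.1) gives $s<1$ and
$$
\frac{2a}t=\vartheta(s)+s=2-\int_s^1(1+\vartheta')\le2,\qquad\frac{2b}t=\vartheta(s)-s=\int_s^1(1-\vartheta')>0.
$$
The first inequality excludes $a>t$. The second gives $\lambda_1=0$, and hence $\gamma\ge0$. ∎
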